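# On the one-sided convergence of a modified Robbins-Monro procedure with errors in the x-levels: a short proof

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

When the root θ of a regression equation $M(x)=\alpha$ is sought sequentially, it may be important not to overshoot it. ANBAR [1] added a small downward bias to the Robbins-Monro (RM) procedure so that, almost surely, only finitely many iterates exceed θ. ISOGAI [10, Theorem 5.1] extended this to x-levels that are set with error, as in DUPAČ and KRÁL [5]. In his theorem $M$ lies between two lines of positive slope through the root and has a second-order expansion there. The steps are $A/n$ with $A$ large enough, and the level errors have variance $O(n^{-d})$ with $d>1$. The observation errors have bounded moments of order $2+\eta$ and a limiting variance at θ. The bias is $O((n^{-1}\log\log n)^{1/2})$, and its accumulated effect exceeds the iterated logarithm threshold.

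Isogai's proof rests on a separate convergence theorem, a mean-square rate, and two lemmas on the Taylor remainder. It also needs a law of the iterated logarithm, for which it refers to the argument of HEYDE [8]. We give a short, self-contained proof of the whole theorem, which needs only differentiability of $M$ at θ in place of the expansion.

We write $M$ exactly in terms of its secant slope, and subtract from the process two explicit weighted sums, of the noise and of the bias. The difference satisfies one contraction inequality, (4.4), which holds whether or not the process is known to converge. That inequality gives mean-square convergence, almost sure convergence and the one-sided statement, in a few lines each. The iterated logarithm bound is proved from a supermartingale, without truncation. Apart from Kronecker's lemma, the only theorem quoted in the proof is that a positive supermartingale with finite initial mean is almost surely bounded.

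The ingredients have well-known sources. Approximating an RM process by weighted sums of its errors is the method of KERSTING [11] and RUPPERT [16]; see GAPOSHKIN and KRASULINA [7] for the iterated logarithm law. The decomposition closest to ours is in MOKKADEM and PELLETIER [14, Section 3.1], where convergence is a hypothesis. Lemma 3.1 is of the type introduced by CHUNG [4]. Lemma 3.2 is a form of the upper half of the martingale iterated logarithm law, proved by the method of mixtures (ROBBINS and SIEGMUND [15], HOWARD et al. [9]). Its supermartingale is a variant of those of CATONI [3] and WANG and RAMDAS [17], with a power correction as in FAN, GRAMA and LIU [6]. Our contribution is the short proof obtained by combining these ideas. One-sided convergence was also studied by KRASULINA [12], [13]; we have seen only the abstracts of those notes, which do not mention errors in the x-levels.

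There are four sections. Section 2 fixes the procedure and the conditions, and section 3 proves two lemmas. Section 4 proves the main theorem and, under a second-order bound on $M$, Isogai's asymptotic normality theorem. His convergence theorem for general step sizes is neither used nor reproved.

## 2. Preliminaries

Let $M$ be a measurable real function with $M(\theta)=\alpha$. Let $U^n(x)$ and $V(x)$ be random variables with mean zero whose distributions depend measurably on the real parameter $x$. Given $X_1$ with $E[X_1^2]<\infty$, a constant $A>0$ and real numbers $b_n$, the modified RM procedure is

$$X_{n+1}=X_n-An^{-1}\{M(X_n+u_n)-v_n-\alpha+b_n\},\qquad n\ge1. \tag{2.1}$$

Given $X_1,u_1,\dots,u_{n-1},v_1,\dots,v_{n-1}$, the level error $u_n$ has the law of $U^n(x)$ at $x=X_n$. Let $\mathfrak A_{n-1}$ be the σ-algebra generated by these variables and $u_n$. Given $\mathfrak A_{n-1}$, the observation error $v_n$ has the law of $V(x)$ at $x=X_n+u_n$.

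Write $\log_2n=\log\log n$ and $\|Y\|=(E[Y^2])^{1/2}$. Put

$$h_n=(2n^{-1}\log_2n)^{1/2}\quad(n\ge3),\qquad h_1=h_2=h_3 .$$

Then $n^{1/2}h_n$ increases to infinity and $h_{n+1}/h_n\to1$. We assume the following conditions.

(2.2) $\quad K_1\le (M(x)-\alpha)/(x-\theta)\le K_2$ for all $x\ne\theta$, where $2AK_1>1$.

(2.3) $\quad M$ has a derivative $\alpha_1$ at θ.

(2.4) $\quad \sup_x \operatorname{Var}[U^n(x)]\le Ln^{-d}$ for all $n$, with some $L\ge0$ and $d>1$.

(2.5) $\quad \sup_xE[|V(x)|^{2+\eta}]<\infty$ for some $\eta>0$.

(2.6) $\quad E[V^2(x)]\to\sigma^2$ as $x\to\theta$, where $\sigma\ge0$.

(2.7) $\quad b_n=O(h_n)$.

Put $k=AK_1$ and $c=A\alpha_1$, so that $c\ge k>1/2$, and define

$$\tau=\sigma(2c-1)^{-1/2},\qquad D_0=0,\qquad D_n=\sum_{m=1}^n m^{-1}b_m\prod_{j=m+1}^n(1-c/j).$$

The last condition is

(2.8) $\quad \liminf_{n\to\infty} D_n/h_n>\tau$.

All of these follow from the hypotheses of [10, Theorem 5.1]. In particular, (2.8) is condition (5.5) there, and (2.3) is weaker than (5.1) there. As is done implicitly in [10], we take (2.6) to include $E[V^2(\theta)]=\sigma^2$. The remark at the end of section 4 shows that this convention can be dropped.

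## 3. Auxiliary lemmas

**LEMMA 3.1.** *Let $k>1/2$, and let $x_n,y_n,z_n$ be non-negative numbers such that $\sum n^{-1/2}z_n<\infty$ and*

$$x_n\le(1-k/n)x_{n-1}+n^{-1}(y_n+z_n)\quad\text{for all large } n .$$

*Then:*

(i) *$y_n=O(h_n)$ implies $x_n=O(h_n)$;*

(ii) *$y_n=o(h_n)$ implies $x_n=o(h_n)$;*

(iii) *$y_n\equiv0$ implies $x_n=o(n^{-1/2})$.*

PROOF. Since $(1+1/n)^k(1-k/n)\le e^{k/n}e^{-k/n}=1$, we have, for large $n$,

$$(n+1)^kx_n\le n^kx_{n-1}+2^kn^{k-1}(y_n+z_n).$$

Summation gives

$$n^kx_n\le O(1)+2^k\sum_{m\le n}m^{k-1}y_m+2^k\sum_{m\le n}m^{k-1}z_m .$$

The first term is $o(n^{k-1/2})$, and so is the last by Kronecker's lemma. This proves (iii). Assertions (i) and (ii) follow because $n^{-1/2}=o(h_n)$ and

$$\sum_{m\le n}m^{k-1}h_m\le n^{1/2}h_n\sum_{m\le n}m^{k-3/2}=O(n^kh_n).\qquad\square$$

**LEMMA 3.2.** *Let $c>1/2$ and $2<p\le3$. Let $\{v_n,\mathfrak A_n\}$ be any martingale difference sequence with $\sup_nE[|v_n|^p]<\infty$. Put*

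$$\xi_m=m^{c-1}v_m,\qquad W_n=n^{-c}\sum_{m\le n}\xi_m,\qquad B_n=\sum_{m\le n}E[\xi_m^2\mid\mathfrak A_{m-1}].$$

*Then*

$$\limsup_{n\to\infty}|W_n|/h_n\le\limsup_{n\to\infty}\,(n^{1-2c}B_n)^{1/2}\quad a.s.$$

PROOF. For all real $x$,

$$\exp(x-|x|^p)\le1+x+x^2/2. \tag{3.1}$$

For $x\le0$ the right side is at least $e^x$. For $x\ge0$ the function $x-\log(1+x+x^2/2)$ vanishes at $0$ and has derivative $x^2/(2+2x+x^2)\le\min(1,x^2)\le x^{p-1}$. This proves (3.1).

Put $T_n=\sum_{m\le n}|\xi_m|^p$. By (3.1) and $1+y\le e^y$, for each real λ the sequence

$$Z_n(\lambda)=\exp\{\lambda n^cW_n-\lambda^2B_n/2-|\lambda|^pT_n\},\qquad Z_0(\lambda)=1,$$

is a positive supermartingale. Fix $\rho>1$. The sum $\sum_{j\ge1}j^{-\rho}\{Z_n(\rho^{-j})+Z_n(-\rho^{-j})\}$ is a positive supermartingale with finite initial value. It is therefore bounded in $n$ by $e^H$, where $H$ is an a.s. finite random variable. Each term obeys the same bound, so for all $n\ge1$, $j\ge1$ and $\lambda=\rho^{-j}$,

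$$\lambda n^c|W_n|\le\lambda^2B_n/2+\lambda^pT_n+\rho\log j+H. \tag{3.2}$$

The numbers $\mu_n=n^{1-c}h_n$ eventually decrease to $0$. The series $\sum\mu_n^p|\xi_n|^p=\sum h_n^p|v_n|^p$ has finite mean, since $p>2$. Hence $\mu_n^pT_n\to0$ a.s., by Kronecker's lemma.

Now fix a sample point outside the exceptional sets, and any finite $s>\limsup(n^{1-2c}B_n)^{1/2}$. For large $n$ choose $j\ge1$ so that $\lambda=\rho^{-j}$ satisfies $\mu_n/s\le\lambda<\rho\mu_n/s$. Then $j=O(\log n)$, $\lambda^2B_n/2\le\rho^2\log_2n$ and $\lambda^pT_n\to0$. Thus (3.2) yields

$$\frac{2\log_2n}{s}\cdot\frac{|W_n|}{h_n}=\frac{\mu_nn^c|W_n|}{s}\le(\rho^2+\rho)\log_2n+O(1).$$

So $\limsup|W_n|/h_n\le s(\rho^2+\rho)/2$. Let $s$ decrease to its lower bound, and then let ρ decrease to $1$ along a sequence. $\square$

## 4. Main results

**THEOREM 4.1.** *Let $X_n$ be defined by (2.1), and assume (2.2) to (2.8). Then*

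$$E[(X_n-\theta)^2]=O(h_n^2),\qquad X_n-\theta=O(h_n)\ \ a.s.,\qquad \limsup_{n\to\infty}\frac{X_n-\theta}{h_n}<0\ \ a.s.$$

*In particular, $X_n\to\theta$ in mean square and almost surely, and with probability one $X_n>\theta$ for only finitely many $n$.*

PROOF. Take $\alpha=\theta=0$ and $p=\min(2+\eta,3)$. By (2.5), the $v_n$ are martingale differences with $\sup_nE[|v_n|^p]<\infty$, and $\sigma_n^2=E[v_n^2\mid\mathfrak A_{n-1}]$ is bounded by a constant. By (2.4), $\|u_n\|\le L^{1/2}n^{-d/2}$, and therefore

$$\sum n^{-1/2}\|u_n\|<\infty,\qquad \sum n^{-1/2}|u_n|<\infty\ \text{ a.s.},\qquad u_n\to0\ \text{ a.s.} \tag{4.1}$$

Put $q_n=AM(X_n+u_n)/(X_n+u_n)$, with $q_n=c$ when $X_n+u_n=0$. By (2.2), $k\le q_n\le AK_2$. Let $W_n$ and $B_n$ be as in Lemma 3.2, with $W_0=0$, and put $c_n=n\{1-(1-1/n)^c\}=c+O(1/n)$. Then

$$\begin{aligned}
X_{n+1}&=(1-q_n/n)X_n+n^{-1}(Av_n-Ab_n-q_nu_n),\\
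W_n&=(1-c_n/n)W_{n-1}+n^{-1}v_n,\\
D_n&=(1-c/n)D_{n-1}+n^{-1}b_n .
\end{aligned} \tag{4.2}$$

By the first line, every $\|X_n\|$ is finite. By the last line, (2.7) and Lemma 3.1 (i), $D_n=O(h_n)$. Define $R_n$ for $n\ge0$ by

$$X_{n+1}=A(W_n-D_n)+R_n. \tag{4.3}$$

When the lines of (4.2) are combined, $v_n$ and $b_n$ cancel:

$$R_n=(1-q_n/n)R_{n-1}+n^{-1}\{A(c_n-q_n)W_{n-1}+A(q_n-c)D_{n-1}-q_nu_n\}.$$

Hence, for $n\ge AK_2$,

$$|R_n|\le(1-k/n)|R_{n-1}|+n^{-1}\{\varepsilon_n(|W_{n-1}|+|D_{n-1}|)+AK_2|u_n|\}, \tag{4.4}$$

where $\varepsilon_n=A(|q_n-c|+|c_n-c|)$ is bounded by a constant. We apply Lemma 3.1 to (4.4) three times. Each time the term containing $u_n$ serves as $z_n$, which (4.1) permits.

*Mean-square convergence.* Orthogonality gives $\|W_n\|^2=n^{-2c}\sum_{m\le n}m^{2c-2}E[v_m^2]=O(1/n)$. Taking norms in (4.4) and using Lemma 3.1 (i), we find $\|R_n\|=O(h_n)$. By (4.3), $\|X_n\|=O(h_n)$.

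*Almost sure convergence.* Since $\sigma_n^2$ is bounded, $B_n=O(n^{2c-1})$, so $W_n=O(h_n)$ a.s. by Lemma 3.2. Lemma 3.1 (i), applied to (4.4) along each path, gives $R_n=O(h_n)$. Hence $X_n=O(h_n)$ a.s.

*Approach from below.* We now know that $X_n+u_n\to0$ a.s. By (2.3), $\varepsilon_n\to0$, so Lemma 3.1 (ii) improves the bound to $R_n=o(h_n)$ a.s. By (2.6), $\sigma_n^2\to\sigma^2$, so $n^{1-2c}B_n\to\tau^2$ a.s. Thus (4.3), Lemma 3.2 and (2.8) give

$$\limsup_{n\to\infty}X_{n+1}/h_n\le A\Big(\tau-\liminf_{n\to\infty}D_n/h_n\Big)<0\quad\text{a.s.}\qquad\square$$

**EXAMPLE** (ANBAR [1]). Let $b_n=D'h_n$ for $n\ge3$. We have $h_n-(1-c/n)h_{n-1}=(c-\tfrac12+o(1))h_n/n$. So Lemma 3.1 (ii) applies to $x_n=|D_n-D'h_n/(c-\tfrac12)|$ and shows that $D_n/h_n\to D'/(c-\tfrac12)$. Thus (2.8) holds exactly when $D'>\tfrac12\sigma(2A\alpha_1-1)^{1/2}$.

The inequality (4.4) also yields [10, Theorem 5.2]. The extra condition below follows from the expansion assumed there.

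**THEOREM 4.2.** *In addition to the conditions of Theorem 4.1, assume that $M(x)=\alpha+\alpha_1(x-\theta)+O((x-\theta)^2)$ as $x\to\theta$. Then $n^{1/2}(X_n-\theta+AD_n)$ converges in law to $N(0,A^2\sigma^2/(2A\alpha_1-1))$.*

PROOF. We keep the notation of the preceding proof. Almost surely $\varepsilon_n=O(h_n+|u_n|)$, so the expression in braces in (4.4) is $O(h_n^2+|u_n|)$. Taking all of it as $z_n$ in Lemma 3.1 (iii), we obtain $R_n=o(n^{-1/2})$ a.s. Also $D_n-D_{n-1}=O(h_n/n)$. By (4.3), it remains to show that $n^{1/2}W_n\to N(0,\tau^2)$ in law. This is a case of the martingale central limit theorem (BROWN [2]), and we include the usual short argument.

For real $t$ and $m\le n$, put $w_m=tn^{1/2-c}m^{c-1}$ and $\varphi_m=E[\exp(i\sum_{j\le m}w_jv_j)]$, with $\varphi_0=1$. We condition on $\mathfrak A_{m-1}$ and use the bounds $|e^{ix}-1-ix+x^2/2|\le|x|^p$ for real $x$ and $|e^{-y}-1+y|\le y^{p/2}$ for $y\ge0$. This gives, with a constant $C$,

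$$|\varphi_m-e^{-\sigma^2w_m^2/2}\varphi_{m-1}|\le w_m^2\,E[|\sigma_m^2-\sigma^2|]+C|w_m|^p .$$

So $|\varphi_n-\exp(-\tfrac12\sigma^2\sum_{m\le n}w_m^2)|$ is at most the sum of the right sides over $m\le n$. As $n\to\infty$, we have $\sum_{m\le n}w_m^2\to t^2/(2c-1)$ and $\max_{m\le n}|w_m|\to0$. Moreover, $E[|\sigma_m^2-\sigma^2|]\to0$ by bounded convergence. The sum therefore tends to $0$, and $E[\exp(itn^{1/2}W_n)]=\varphi_n\to e^{-\tau^2t^2/2}$. $\square$

**REMARK.** Both theorems remain true if (2.6) is assumed only for $x\to\theta$ with $x\ne\theta$. That condition was used only to get $\sigma_n^2\to\sigma^2$, so the estimates of $R_n$ and the two rates for $X_n$ are unaffected.

Let $I_n$ and $J_n$ be the indicators of $\{X_n+u_n=0,\ |u_n|\le n^{-1/2}\}$ and $\{|u_n|>n^{-1/2}\}$, respectively. Split $v_m$ into the martingale differences $(1-I_m)v_m$ and $I_mv_m$, and write $W_n=W_n'+W_n''$ accordingly. Almost surely,

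$$(1-I_m)\sigma_m^2\le\sigma^2+o(1)+O(J_m),\qquad \sum J_m/m\le\sum m^{-1/2}|u_m|<\infty .$$

Kronecker's lemma and Lemma 3.2 then give $\limsup|W_n'|/h_n\le\tau$. With $3\delta=\liminf D_n/h_n-\tau>0$, it follows that $X_{n+1}\le A(W_n''-2\delta h_n)$ for all large $n$.

Since $\|W_n''\|=O(n^{-1/2})=o(h_n)$, almost surely $|W_n''|\le\delta h_n$ for infinitely many $n$. For any sufficiently large such $n$, we have $X_{n+1}\le-A\delta h_n<-(n+1)^{-1/2}$. Hence $I_{n+1}=0$, and

$$|W_{n+1}''|=(n/(n+1))^c|W_n''|\le\delta h_{n+1}.$$

By induction these relations hold from then on, which proves Theorem 4.1. Finally, $I_n\to0$ a.s. and $P(J_n=1)\le Ln^{1-d}\to0$. So $\sigma_n^2\to\sigma^2$ in probability, which suffices for the proof of Theorem 4.2.
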